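# Tight Limits on Delay-Proof Information Fusion with Social Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center pays Bayesian social sensors for binary decisions about a binary state. Bhatt and Krishnamurthy showed that one adjustable incentive makes the fusion consistent. They also argued that rewards can be designed so that no sensor prefers to postpone its decision. How much can be learned if the incentives must deter postponement?

We answer this for their linear reward model, when both decisions earn a positive share of the incentive and a sensor may let one other sensor go ahead of it. First, with bounded log-likelihood ratios and undiscounted sensors, a consistent delay-proof policy exists if and only if the lowest likelihood ratio has positive probability. It must pay the highest incentive at which a decision can still be informative. Second, for every observation law with bounded log-likelihood ratios and every discount factor, we determine up to constants the number of sensors needed to reach confidence $1-\vartheta$ with probability $1-\vartheta$. In a simple continuous example with undiscounted sensors, it rises from $\Theta(\log(1/\vartheta))$ to $\Theta(1/\vartheta)$. Third, for undiscounted sensors we find the exact leading constant for finite observation alphabets, and show that Gaussian observations require $\exp(\Theta(\log^2(1/\vartheta)))$ sensors.

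## I. Introduction

A social sensor combines a private observation with the decisions of earlier sensors, and reveals only its own decision. Two features make such sensors hard to fuse:

i.) They herd, so their decisions may stop carrying information [2], [3], [4].

ii.) They can anticipate payments, and will wait if a later payment looks better.

This paper shows that the remedy for the first difficulty is limited by the second.

### Information Fusion with Patient Sensors

Bhatt and Krishnamurthy [1] prevent herding by feedback control. The fusion center posts an incentive $p\in[0,1]$, and a sensor that takes action $a\in\{1,2\}$ receives $\delta_a p$, where $\delta_1<\delta_2$. Adjusting $p$ to the public belief keeps the decisions informative. The fusion is then consistent [1, Cor. 4], and any degree of confidence is reached in finite time [1, Sec. IV-C].

Section V of [1] considers a sensor with discount factor $D$ that waits for the next sensor's decision before making its own. It concludes that suitable rewards deter this even when $D=1$.

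For the consistent policy of [1], we show that this conclusion holds exactly when $\delta_1=0$, that is, when action 1 is never paid. The numerical examples of [1] have $\delta_1=0.3$. We therefore ask what the best delay-proof policy can achieve when $\delta_1>0$.

### Related Literature

Flexible prices can sustain social learning [5], and a monopolist's optimal prices can form a super-martingale [6]. Hann-Caruthers, Martynov and Tamuz [7] compute the speed of uncontrolled learning. Rosenberg and Vieille [8] characterize its efficiency by an integral test on the signal tails. Brandl, Huang and Jain [9] determine what transfers and disclosure can add when the tails are regular. In these models agents cannot choose when to act.

Strategic delay without a controller is studied in [10], [11]. Forward-looking adopters are studied in [12], [13], [14], in some cases under dynamic pricing. There, information comes from the outcomes of adoption, not from privately informed decisions. To our knowledge, no earlier work bounds the speed of learning over all delay-proof incentive policies.

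Our lower bound is related in spirit to the Coase argument [15] and the no-trade theorem [16]. The identity in Lemma 9 is a two-state form of the principle that information validates the prior, due to Kartik, Lee and Suen [17].

### Main Results and Organization

Sec. II gives the model, which has two states and two actions. The following results assume $\delta_1>0$.

**(1.) Structure and consistency.** Sec. III shows that for $D=1$, delay-proof incentives form a super-martingale. For bounded log-likelihood ratios it determines when consistency is possible, and what must then be paid.

**(2.) Tight finite time bounds.** Suppose the log-likelihood ratio is bounded, and let $F(u)$ be the probability, in state 1, that it is within $u$ of its minimum. Sec. IV shows that the expected number of sensors needed to reach confidence $1-\vartheta$ with probability $1-\vartheta$ is
$$
\log\frac1\vartheta+\int_\vartheta^1\frac{du}{(1-D)+uF(u)},
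$$
up to constant factors in the expression and in $\vartheta$. For finite alphabets and $D=1$ it also gives the leading constant.

**(3.) Gaussian observations.** Sec. V shows that for $D=1$ the number of sensors is superpolynomial in $1/\vartheta$.

The lower bounds cover all randomized, history-dependent policies under which every sensor is willing to decide in its turn. They do not cover protocols that tolerate waiting and draw inferences from it. Proofs are in the Appendix.

## II. Social Learning Model and Fusion Center Objective

### A. Controlled Fusion Model

We use the model of [1], allowing a general observation alphabet. The state $x\in\{1,2\}$ has a uniform prior. Write $\mathbb P_1,\mathbb P_2$ for the laws given the state, and $\mathbb P$ for their average. One decision is made in each round $k=0,1,\ldots$

**Fusion Center Dynamics:** The center commits to a policy. In round $k$ it posts $p_k\in[0,1]$, which may depend on earlier decisions and on independent public coin flips. Let $\mathcal F_k$ be the public history up to and including $p_k$. The center *shuts down* by posting $0$ forever.

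**Public Belief Dynamics:** With $\sigma(z)=1/(1+e^{-z})$, the public belief is
$$\pi_k=\mathbb P(x=2\mid\mathcal F_k)=\sigma(z_k),\qquad z_0=0 .$$

**Social Sensor Dynamics:** Observations are i.i.d. given $x$. Their two laws are mutually absolutely continuous, with total variation distance $v>0$. A sensor's *type* $\lambda$ is the log-likelihood ratio of its observation, state 2 against state 1. Its private belief is $\eta_k^\lambda=\sigma(z_k+\lambda)$.

Action $a$ earns $\delta_ap+\Gamma_{xa}$, where $0\le\delta_1<\delta_2$. We keep two conventions of [1]:

- Rewards are positive, so they lie in an interval $[\underline r,\bar r]$ with $\underline r>0$.
- The incentive $\Delta(\eta)$ that makes a sensor with belief $\eta$ indifferent is normalized by $\Delta(0)=1$ and $\Delta(1)=0$. Since it is affine, $\Delta(\eta)=1-\eta$.

Put $q=1-p$. The sensor's best expected reward is
$$
U(\eta,q)=R(\eta)+h(\eta-q),\qquad h(w)=\max\{\delta_1w,\delta_2w\},\tag{1}
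$$
where $R(\eta)$, the reward at the indifference incentive, is affine in $\eta$.

Define the *cutoff* $\xi_k\in[-\infty,\infty]$ by $q_k=\sigma(z_k+\xi_k)$. Types below the cutoff take action 1, and types above it take action 2. A round is *informative* if both actions have positive probability. In any other round $z_{k+1}=z_k$.

Along with $p_k$, the policy announces how indifferent sensors randomize. Our lower bounds therefore hold for every tie-breaking rule. The constructions use this freedom only when $\lambda$ has atoms.

### B. Delay-Proof Policies and the Objective

A sensor whose turn is round $k$ may let the next sensor take that round, and decide in round $k+1$. The center sees decisions, but not who made them. A waiting sensor of type $\lambda$ predicts the public history using
$$\mathbb P^\lambda=(1-\sigma(\lambda))\,\mathbb P_1+\sigma(\lambda)\,\mathbb P_2 ,$$
under which $\eta^\lambda_k$ is a martingale.

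**Definition 1.** A policy is *delay-proof* for $D\in(0,1]$ if, for every $k$ and every $\lambda$ in the support of the type distribution, almost surely
$$
U(\eta_k^\lambda,q_k)\ \ge\ D\,\mathbb E^\lambda\big[U(\eta^\lambda_{k+1},q_{k+1})\mid\mathcal F_k\big].\tag{2}
$$

This is the deviation considered in [1, Sec. V]. The comparison there is made for each value of the next belief, whereas (2) requires it only in expectation.

A policy is *consistent* if $\pi_k\to\mathbf 1\{x=2\}$ in probability. To measure speed, we use the confidence regions of [1, Sec. IV-C] and define
$$
N_D(\vartheta,\beta)=\inf\big\{\mathbb E\tau:\ \mathbb P(\vartheta<\pi_\tau<1-\vartheta)\le\beta\big\}.\tag{3}
$$
The infimum is over delay-proof policies and stopping times $\tau$. Without (2), a constant cutoff and Wald's sequential test [18] use $O(\log(1/\vartheta))$ sensors on average.

### C. Example: A Review Platform

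Let action 1 be a negative review and action 2 a positive one. Take the observation matrix of [1],
$$B=\begin{bmatrix}0.8&0.2\\0.4&0.6\end{bmatrix}.$$
At $\pi=1/2$, a bad experience gives belief $1/3$ and a good one gives $3/4$. The consistent policy of [1] posts $\Delta(3/4)=0.25$. Its next incentive is $0.4$ after a negative review and $0.1$ after a positive one.

A dissatisfied customer expects the next review to be negative with probability $2/3$. Waiting therefore raises this customer's expected incentive from $0.25$ to $0.3$.

## III. Structure and Consistency of Delay-Proof Policies

**Model Assumptions:**

- **(A1)** Both actions are paid: $\delta_1>0$.
- **(A2)** Types are bounded: $|\lambda|\le M$ for some $M\ge1$.

Under (A2), let $\underline\lambda$ be the smallest point of the support of $\lambda$, and put
$$
m_k=\sigma(z_k+\underline\lambda),\qquad F(u)=\mathbb P_1(\lambda\le\underline\lambda+u).\tag{4}
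$$
Thus $m_k$ is the belief of the most pessimistic sensor, and $F(u)>0$ for every $u>0$.

**Theorem 1.** *Let $D=1$ and assume (A1).*

*(i) The incentives $p_k$ of every delay-proof policy form a super-martingale.*

*(ii) Under (A2), every consistent delay-proof policy has $p_k\ge\Delta(m_k)$ for all $k$, with equality from its first informative round onward.*

*(iii) Under (A2), a consistent delay-proof policy exists if and only if $F(0)>0$.*

*Discussion.* With binary observations, the sensors report truthfully for incentives in $[\Delta(\eta_{y=2}),\Delta(\eta_{y=1}))$ [1, Thm. 3]. The consistent policy of [1] pays the left endpoint. Theorem 1 forces the right endpoint, which is $2/3$ instead of $1/4$ in Sec. II-C. Under the uniform tie-breaking rule of [1], half of the dissatisfied customers then write positive reviews. If the type distribution has no atoms, consistency is impossible.

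Assumption (A1) cannot be dropped. By Lemma 9, if the cutoff is held constant in an informative round, the gain from waiting is $-\kappa h(\eta-q)$ for some $\kappa>0$. If $\delta_1=0$, this is never positive, so the logarithmic rate is attainable. If $\delta_1>0$, it is positive for every type below the cutoff, whatever the constants $\Gamma_{xa}$. This applies to the consistent policy of [1] at every interior belief. It applies to the threshold policy of [1] wherever both successor beliefs remain above the threshold.

## IV. Finite Time Bounds for the Fusion Center

### A. Main Result: The Number of Sensors Needed

Define
$$
I(b,\varepsilon)=\int_b^1\frac{du}{\varepsilon+uF(u)},\qquad
\varepsilon_+=\frac{(1-D)\bar r}{\delta_1},\qquad
\varepsilon_-=\frac{(1-D)\underline r}{\delta_2},\tag{5}
$$
with $I(b,\varepsilon)=0$ for $b\ge1$. For fixed rewards, both $\varepsilon_\pm$ are constant multiples of $1-D$.

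**Theorem 2.** *Assume (A1) and (A2). There are constants $c,C>0$, depending only on $M$ and $v$, such that for all $D\in(0,1]$ and $0<\vartheta\le\beta\le c$,*
$$
c\Big[\log\frac1\vartheta+I(C\beta,\varepsilon_+)\Big]\ \le\ N_D(\vartheta,\beta)\ \le\ C\Big[\log\frac1\vartheta+I(c\beta,\varepsilon_-)\Big].\tag{6}
$$

Evaluating the integral gives the following. Here $\asymp$ denotes equality up to constant factors.

**Corollary 3.** *Fix a model satisfying (A1) and (A2), with $F(u)\asymp u^\alpha$ near $0$ for some $\alpha>0$. For small $\vartheta$, uniformly in $D\in(0,1]$,*
$$
N_D(\vartheta,\vartheta)\asymp\log\frac1\vartheta+\min\big\{\vartheta^{-\alpha},\ (1-D)^{-\alpha/(1+\alpha)}\big\}.
$$
*In particular, $N_1(\vartheta,\vartheta)\asymp\vartheta^{-\alpha}$.*

*Discussion.* As an example, let the observation $y\in[0,1]$ have density $\frac32-y$ in state 1 and $\frac12+y$ in state 2. Then $\alpha=1$. For undiscounted sensors, delay-proofness raises the number of sensors from order $\log(1/\vartheta)$ to order $1/\vartheta$.

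The reason is as follows. Just before reaching confidence, the center must post an incentive very close to every sensor's indifference value. Each sensor regards its own indifference value as a martingale. The most pessimistic sensor therefore refuses any earlier incentive that is much below its current indifference value. This holds the cutoff near $\underline\lambda$, where action 1 is rare and the belief moves slowly.

Two policies give the upper bound. One raises the cutoff gradually and deters waiting by a small probability of shutdown. The other, available when $D<1$, sets the cutoff so that discounting offsets the gain from waiting.

When $D=1$, the bounds in (6) do not depend on the rewards. An arbitrarily small positive $\delta_1$ has the full effect.

### B. Finite Observation Alphabets

Let $f^*=\mathbb P_1(\lambda=\underline\lambda)$ and $g^*=\mathbb P_2(\lambda=\underline\lambda)$. Let $K_1=\mathrm{KL}(f^*\|g^*)$ and $K_2=\mathrm{KL}(g^*\|f^*)$ be the divergences between the corresponding Bernoulli laws.

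**Theorem 4.** *Assume (A1) and a finite observation alphabet. Then*
$$
\lim_{\vartheta\to0}\frac{N_1(\vartheta,\vartheta)}{\log(1/\vartheta)}=\frac12\Big(\frac1{K_1}+\frac1{K_2}\Big).
$$

*Discussion.* To first order, the center learns only whether each sensor saw the worst observation. For instance, add a rare observation to the matrix of Sec. II-C:
$$
B_t=\begin{bmatrix}3t&0.8-3t&0.2\\ t&0.4-t&0.6\end{bmatrix}.
$$
As $t\to0$, $K_1\sim(3\log3-2)t$ and $K_2\sim(2-\log3)t$. The limit in Theorem 4 is then about $0.94/t$. Without (2), the corresponding constant stays bounded.

### C. Guaranteed Confidence

Theorem 2 allows a failure probability $\beta\ge\vartheta$. The probability-one guarantee of [1, Sec. IV-C] can also be retained.

**Proposition 5.** *Assume (A1) and (A2). There is a constant $C$, depending on the model, such that for $\vartheta\le1/4$,*
$$N_1(\vartheta,0)\le \frac{C\log(1/\vartheta)}{F(\vartheta^{C})}.$$
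*A policy whose incentive is a deterministic function of the public belief satisfies this bound.*

*Discussion.* In the setting of Corollary 3, $N_1(\vartheta,0)$ thus lies between two positive powers of $1/\vartheta$. We do not determine its exponent.

## V. Controlled Information Fusion with Gaussian Observations

Unbounded likelihood ratios rule out cascades [4]. They need not remove the obstruction caused by waiting.

**Theorem 6.** *Assume (A1). Fix $s>0$, and let $\lambda$ be Gaussian with variance $s^2$, with mean $-s^2/2$ in state 1 and $s^2/2$ in state 2. As $\vartheta\to0$,*
$$\log N_1(\vartheta,\vartheta)\asymp\log^2(1/\vartheta).$$

*Discussion.* In uncontrolled Gaussian social learning with a fixed order, $|z_k|$ grows like $\sqrt{\log k}$ [7, Thm. 4]. If sensors cannot wait, incentives make this growth linear. Theorem 6 says that deterring delay returns the center to the uncontrolled time scale, up to a constant in the exponent.

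## VI. Conclusion and Future Work

When both actions are paid, one scalar incentive has to keep decisions informative and also keep sensors from waiting. Theorem 1 shows when these tasks are compatible with consistency for undiscounted sensors with bounded types. Theorem 2 gives their cost in sensors for every bounded type distribution and every discount factor. Theorems 4 and 6 treat finite and Gaussian observations.

The analysis uses two states, two actions and payments linear in the incentive. Larger action sets, sharp bounds for $\beta\ll\vartheta$, and protocols that use waiting as a message remain open.

## Appendix A: Definitions and Preliminaries

Put $L_\vartheta=\log\frac{1-\vartheta}{\vartheta}$ and $\gamma=v^2/8$. Confidence is reached when $|z|\ge L_\vartheta$. The derivative of $\sigma$ at $z$ lies in $[\frac14e^{-|z|},e^{-|z|}]$. Also, $\sigma(z+t)-\sigma(z-t)\le e^{t-|z|}$ for $t\ge0$.

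When discussing one round, we drop $k$, mark the next round by a prime, and condition on $\mathcal F_k$. Let $f$ and $g$ be the probabilities of action 1 in states 1 and 2.

Under (A2), call $u=\xi-\underline\lambda$ the *depth* of the round. The center can implement any pair $(u,f)$ with $F(u-)\le f\le F(u)$. Put
$$\bar F=\min\{F,\tfrac12\},\qquad \bar u=\min\{u:F(u)\ge\tfrac12\}\le2M .$$
An informative round has $\underline\lambda\le\xi\le M$, so
$$
\tfrac14\,u\,e^{-M-|z|}\ \le\ q-m\ \le\ \min\{u,1\}\,e^{M-|z|}.\tag{7}
$$

Since $R(\eta^\lambda_k)$ is a $\mathbb P^\lambda$-martingale, the undiscounted gain from waiting is
$$G^\lambda=\mathbb E^\lambda h(\eta'-q')-h(\eta-q).$$
Because $\underline r\le U\le\bar r$,
$$
G^\lambda\le\delta_2\varepsilon_-\ \Longrightarrow\ (2)\ \Longrightarrow\ G^\lambda\le\delta_1\varepsilon_+.\tag{8}
$$
Replacing the next incentive by a shutdown can only lower $G^\lambda$. After a shutdown, $G^\lambda=0$.

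**Lemma 7.** *(a) In every round, $f-g\ge v\min\{f,1-f\}$. If $f\le\frac12$, then action 2 raises $z$ by at least $vf$, and*
$$\mathbb E_1e^{(z'-z)/2}=\mathbb E_2e^{-(z'-z)/2}\le1-\gamma f .$$
*(b) Under (A2), $|z'-z|\le M$, and $\mathbb E_x|z'-z|\le3Mf$ for $x=1,2$.*

*Proof.* (a) Let $\Lambda$ be the quantile function of $\lambda$ in state 1. Then $g=\int_0^fe^{\Lambda(w)}dw$. So $f-g$ is a concave function of $f$ that vanishes at $0$ and $1$ and has maximum $v$. This gives the first inequality.

If $f\le\frac12$, action 2 changes $z$ by $\log\frac{1-g}{1-f}\ge f-g\ge vf$. Both expectations equal
$$\sqrt{fg}+\sqrt{(1-f)(1-g)}\le1-\tfrac12(\sqrt f-\sqrt g)^2 .$$
Since $g\le(1-v)f$, this is at most $1-\gamma f$.

(b) Each increment is the logarithm of an average of $e^\lambda$, so it lies in $[-M,M]$. Action 1 has probability at most $f$. The increment after action 2 is nonnegative. It is at most $-\log(1-f)\le2f$ if $f\le\frac12$, and at most $M\le2Mf$ otherwise. ∎

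**Lemma 8.** *Let $\tau=\inf\{k:|z_k|\ge L\}$. Suppose that for $k<\tau$ and each integer $j\ge0$, we have $0<\varphi_j\le f_k\le\frac12$ whenever $j\le|z_k|<j+1$. Then*
$$\mathbb E\tau\le\frac4\gamma\sum_{0\le j<L}\frac1{\varphi_j}.$$

*Proof.* Let $J$ be an interval of length 1. By Lemma 7, under $\mathbb P_2$ each round before $\tau$ lowers the expectation of $e^{-z/2}$ by at least $\gamma fe^{-z/2}$. Sum from the first visit to $J$. Since $e^{-z/2}$ varies on $J$ by a factor less than 2,
$$\mathbb E_2\sum_{k<\tau}f_k\mathbf 1\{z_k\in J\}\le2/\gamma .$$
The same holds under $\mathbb P_1$, using $e^{z/2}$. Each set $\{j\le|z|<j+1\}$ is covered by two such intervals. ∎

**Lemma 9.** *In an informative round, let $\tilde q=\sigma(z'+\xi)$ be the value of $q'$ that would keep the cutoff unchanged. Let $\tilde q_1<\tilde q_2$ be its values after actions 1 and 2, and put $\kappa=(f-g)(\tilde q_2-\tilde q_1)>0$. For every type,*
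$$
\mathbb E^\lambda h(\eta'-\tilde q)-h(\eta-q)=-\kappa\,h(\eta-q).\tag{9}
$$
*Under (A2), for any choice of the next incentive,*
$$
G^\lambda\le\delta_1e^{3M}uf\,e^{-2|z|}+\mathbb E^\lambda\big[\delta_2(\tilde q-q')^+-\delta_1(q'-\tilde q)^+\big].\tag{10}
$$

*Proof.* A sensor with belief $\eta$ assigns action 2 the probability $1-f+\eta(f-g)$. If $\eta=q$, then $\tilde q$ is its posterior and has mean $q$. Hence $\mathbb E^\lambda\tilde q=q+\kappa(\eta-q)$, and
$$\mathbb E^\lambda(\eta'-\tilde q)=(1-\kappa)(\eta-q).$$
Both $\eta'-\tilde q$ and $\eta-q$ have the sign of $\lambda-\xi$, and $h$ is linear on each half-line. This proves (9).

Under (A2), $\kappa\le fe^{2M-|z|}$. Also $-h(\eta-q)\le\delta_1(q-m)\le\delta_1ue^{M-|z|}$ by (7). Finally, the slopes of $h$ lie between $\delta_1$ and $\delta_2$, which bounds the effect of replacing $\tilde q$ by $q'$. ∎

We use (10) with two estimates. If the next round is informative with depth $u'$, then $q'-\tilde q$ has the sign of $u'-u$, and
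$$
\tfrac14e^{-2M-|z|}\,|u'-u|\le|q'-\tilde q|\le e^{2M-|z|}\,|u'-u|.\tag{11}
$$
If the center shuts down, then
$$
q'-\tilde q=1-\tilde q\ge\tfrac12e^{-2M-|z|}.\tag{12}
$$

## Appendix B: Proofs

Under (A1) and (A2), put
$$\mathbb Q=\mathbb P^{\underline\lambda},\qquad W_k=-h(m_k-q_k)/\delta_1 .$$
Then $e^{-M}\le d\mathbb Q/d\mathbb P\le2$. The process $W_k$ is bounded and has the sign of $q_k-m_k$. It satisfies $W_k\le q_k-m_k$, with equality in informative rounds. By (8), for a delay-proof policy,
$$
W_k+\varepsilon_+k\quad\text{is a }\mathbb Q\text{-sub-martingale.}\tag{13}
$$

### Proof of Theorem 1

(i) Let $a$ be an optimal action of type $\lambda$ in the current round. Then $h(\eta-q)=\delta_a(\eta-q)$, while $h(\eta'-q')\ge\delta_a(\eta'-q')$. Hence $0\ge G^\lambda\ge\delta_a(q-\mathbb E^\lambda q')$. By (A1),
$$
\mathbb E^\lambda[p_{k+1}\mid\mathcal F_k]\le p_k.\tag{14}
$$
The left side is affine in $\eta_k^\lambda$. The support contains both a negative and a positive type, so (14) also holds for $\lambda=0$, which is the law $\mathbb P$.

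(ii) Consistency and martingale convergence give $|z_k|\to\infty$ almost surely. There are therefore infinitely many informative rounds, and $W_k\to0$ along them by (7). By (13), $W_k$ is a bounded sub-martingale. It converges almost surely and in $L^1$, and its limit must be $0$. Thus $W_k\le0$, which says that $p_k\ge\Delta(m_k)$.

In the first informative round $W_k\ge0$, so $W_k=0$. A nonpositive sub-martingale stays at $0$ once it reaches $0$.

(iii) By (ii), every informative round of a consistent delay-proof policy has depth $0$. This requires $F(0)>0$.

Conversely, suppose $F(0)>0$, and use $u=0$ and $f=F(0)/2$ in every round. Then $G^\lambda\le0$ by (10). Given the state, the decisions are i.i.d. with $f\ne g$, so the policy is consistent. ∎

### Proof of Theorem 2

We first show that a policy which reaches confidence must use small depths on the way.

**Lemma 10.** *Assume (A1) and (A2). Let $0<\beta\le\frac14$, $L=L_\beta>M$ and $A>1$. Suppose a delay-proof policy and a stopping time satisfy $\mathbb P(|z_\tau|<L)\le\beta$ and $n=\mathbb E\tau<\infty$. Put*
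$$b=16Ae^{4M}(\beta+\varepsilon_+n).$$
*Then there is a stopping time $T\le\tau$ such that every informative round $k<T$ has $u_k\le be^{|z_k|}$, and*
$$\mathbb P(|z_T|\ge L-M)\ge1-\beta-1/A .$$

*Proof.* Let $T_0$ be the first informative round $k<\tau$ with $|z_k|\ge L-M$, or $\tau$ if there is none. On the event $\mathcal S=\{|z_\tau|\ge L\}$ such a round exists, namely the round in which $|z|$ first reaches $L$. By (7),
$$W_{T_0}\le e^{2M-L}+\mathbf 1_{\mathcal S^c}\le2e^{2M}\beta+\mathbf 1_{\mathcal S^c}.$$
Define the nonnegative $\mathbb Q$-martingale
$$Y_k=\mathbb E_{\mathbb Q}\big[2e^{2M}\beta+\mathbf 1_{\mathcal S^c}+\varepsilon_+\tau\mid\mathcal F_k\big].$$
Its mean is at most $4e^{2M}(\beta+\varepsilon_+n)$. The process in (13) has bounded increments and $T_0$ is integrable. Optional stopping therefore gives $W_k\le Y_k$ on $\{k\le T_0\}$.

Put $\ell=4Ae^{3M}(\beta+\varepsilon_+n)$. The maximal inequality and $d\mathbb P/d\mathbb Q\le e^M$ give
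$$\mathbb P\big(\sup\nolimits_kY_k\ge\ell\big)\le1/A .$$
Let $T=T_0\wedge\inf\{k:Y_k\ge\ell\}$. In an informative round $k<T$, (7) gives $\frac14u_ke^{-M-|z_k|}\le W_k<\ell$, which is the depth bound. On $\mathcal S\cap\{\sup_kY_k<\ell\}$ we have $T=T_0$ and $|z_T|\ge L-M$. ∎

**Lower bound.** Take a delay-proof policy and a stopping time admissible in (3), with $n=\mathbb E\tau<\infty$. Since increments of $z$ are at most $M$,
$$n\ge(1-\beta)L_\vartheta/M .$$

As $\vartheta\le\beta$, Lemma 10 applies for small $\beta$. Take $A=4$ and $L=L_\beta$, and define
$$\Phi(z)=\int_0^{|z|}\frac{dw}{F(be^{w+M})}.$$
On $[z_k-M,z_k+M]$, the Lipschitz constant of $\Phi$ is at most $1/F(be^{|z_k|})$. An informative round $k<T$ has $f_k\le F(be^{|z_k|})$. By Lemma 7(b), such a round raises $\Phi$ by at most $3M$ in expectation. Other rounds leave $\Phi$ unchanged. Therefore
$$
3Mn\ \ge\ \mathbb E\Phi(z_T)\ \ge\ \tfrac12\Phi(L-M)=\frac12\int_{be^M}^{be^L}\frac{du}{uF(u)}.
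$$
Here $be^L\ge1$, and $be^M=C_1(\beta+\varepsilon_+n)$ with $C_1=64e^{5M}$.

Split the integral $I(C_1\beta,\varepsilon_+)$ at $be^M$. The part above this point is at most $6Mn$, by the last display. The part below it is empty if $\varepsilon_+=0$. Otherwise it has length at most $C_1\varepsilon_+n$ and integrand at most $1/\varepsilon_+$. Hence
$$I(C_1\beta,\varepsilon_+)\le(6M+C_1)\,n .$$
The two bounds on $n$ prove the left inequality in (6).

**Upper bound, Policy A (any $D$).** Put $b_0=\gamma\beta/(12e^{5M})$ and $H_0=0$. Define deterministic sequences by
$$
t_k=b_0e^{\gamma H_k/2},\qquad u_k=\min\{t_k,\bar u\},\qquad f_k=\bar F(t_k),\qquad H_{k+1}=H_k+f_k .
$$
Each pair $(u_k,f_k)$ is implementable, and $u_k$ is nondecreasing. Let $n$ be the first index with $\gamma H_n\ge2\log(1/\vartheta)$.

The center uses $(u_k,f_k)$ in round $k$. It then shuts down, independently of that round's decision, with probability
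$$\omega_k=\min\{1,\ 2e^{5M}u_kf_ke^{-|z_k|}\}.$$
It shuts down after $n$ rounds in any case, and $\tau$ is the shutdown time.

*Delay-proofness.* Depths never decrease, so $q'\ge\tilde q$. If $\omega_k<1$, then (10) and (12) give $G^\lambda\le0$. If shutdown is certain, then $G^\lambda=\delta_1(\eta-1)-h(\eta-q)\le0$.

*Failure probability.* Couple the process with the run $\hat z_k$ that ignores the shutdown coins. By Lemma 7(a),
$$\mathbb Ee^{-|\hat z_k|/2}\le e^{-\gamma H_k}.$$
The probability that some coin causes a shutdown is thus at most
$$
2e^{5M}b_0\sum_kf_ke^{-\gamma H_k/2}\le2e^{5M}b_0\cdot\frac3\gamma=\frac\beta2 .
$$
Here the sum is at most $e^{\gamma/4}\int_0^\infty e^{-\gamma H/2}dH\le3/\gamma$. By Markov's inequality, for $\vartheta\le\frac14$,
$$\mathbb P(|\hat z_n|<L_\vartheta)\le\vartheta^{-1/2}e^{-\gamma H_n}\le\vartheta^{3/2}\le\beta/2 .$$

*Duration.* A round with $t_k<\bar u$ has $f_k=F(t_k)$ and $t_{k+1}\le2t_k\le4M$. For such a round,
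$$
\int_{t_k/(4M)}^{t_{k+1}/(4M)}\frac{du}{uF(u)}\ge\frac{\gamma f_k/2}{F(t_k)}=\frac\gamma2 .
$$
These intervals do not overlap, and they lie in $[b_1,1]$, where $b_1=b_0/(4M)$. Every other round has $f_k=\frac12$. Therefore
$$
\tau\le n\le\frac2\gamma I(b_1,0)+\frac4\gamma\log\frac1\vartheta+1.\tag{15}
$$

**Upper bound, Policy B ($D<1$).** For $w>0$, put
$$t(w)=\inf\{t>0:t\bar F(t)\ge w\},\qquad\varphi(w)=w/t(w).$$
Then $\bar F(t(w)-)\le\varphi(w)\le\bar F(t(w))$. For $\chi\ge1$, monotonicity of $\bar F$ gives $t(w)\le t(\chi w)\le\chi t(w)$. In particular, $\varphi$ is nondecreasing.

Put $w_0=\varepsilon_-/(4e^{3M})$. At log-odds $z$, the center uses
$$u(z)=\min\{t(w_0e^{|z|}),\bar u\},\qquad f(z)=\varphi(w_0e^{|z|}).$$
This pair is implementable: if $t\le\bar u$ then $F(t-)\le f\le F(t)$, and if $t>\bar u$ then $f=\frac12$. The center shuts down at the first time $\tau$ with $|z_\tau|\ge L_\vartheta$.

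*Delay-proofness.* It suffices to check the policy without shutdown. We have $uf\le w_0e^{|z|}$. Also $u'\ge ue^{-|z'-z|}$, so $(u-u')^+\le u|z'-z|$. By (10), (11) and Lemma 7(b),
$$
G^\lambda\le(\delta_1e^{3M}+3M\delta_2e^{2M})\,ufe^{-|z|}\le4\delta_2e^{3M}w_0=\delta_2\varepsilon_- .
$$
This is sufficient by (8).

*Duration.* Apply Lemma 8 with $1/\varphi_j=t(w_j)/w_j$, where $w_j=w_0e^j$. If $t(w_j)>\bar u$, this term equals 2. Otherwise $t(w_j)\le\bar u\le2M$, and
$$t(w_j)\le2M\int_0^1\mathbf 1\{uF(u)<w_j\}\,du .$$
Summing a geometric series gives
$$\sum_{j\ge0:\,w_j>uF(u)}\frac1{w_j}\le\frac{2}{\max\{w_0,uF(u)\}}\le\frac{16e^{3M}}{\varepsilon_-+uF(u)}.$$
Hence
$$
\mathbb E\tau\le\frac4\gamma\Big[2(L_\vartheta+1)+32Me^{3M}I(0,\varepsilon_-)\Big].\tag{16}
$$
In particular, confidence is reached with probability one.

**Choice of policy.** If $b_1F(b_1)\ge\varepsilon_-$, then $I(b_1,0)\le2I(b_1,\varepsilon_-)$, and we use Policy A with (15). This case includes $D=1$.

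Otherwise, the integrand of $I(0,\varepsilon_-)$ lies between $1/(2\varepsilon_-)$ and $1/\varepsilon_-$ on $(0,b_1]$. Then $I(0,\varepsilon_-)\le3I(b_1/2,\varepsilon_-)$, and we use Policy B with (16).

Since $b_1/\beta$ depends only on $M$ and $v$, the right inequality in (6) follows. ∎

### Proof of Theorem 4

A finite alphabet satisfies (A2).

*Upper bound.* Use $u=0$ and $f=f^*$ until $|z|\ge L_\vartheta$, and then shut down. This is delay-proof by (10). Wald's identity gives $K_x\mathbb E_x\tau\le L_\vartheta+M$ for $x=1,2$.

*Lower bound.* Fix $A>2$ and apply Lemma 10 with $\beta=\vartheta$ and $\varepsilon_+=0$. Let $u^*>0$ be the gap between the two lowest types, and put
$$L^*=\min\{L_\vartheta-M,\ \log(u^*/b)\}=\log(1/\vartheta)-O(1).$$
Let $T^*=T\wedge\inf\{k:|z_k|\ge L^*\}$.

Every informative round before $T^*$ has $u_k<u^*$. Its decision is therefore a randomized function of $\mathbf 1\{\lambda=\underline\lambda\}$. By the data processing inequality, the expected increment of $z$ in state 2 is at most $K_2$. So $\mathbb E_2z_{T^*}\le K_2\mathbb E_2\tau$.

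Lemma 10 gives $\mathbb P_2(|z_{T^*}|\ge L^*)\ge1-2\vartheta-2/A$. Since $e^{-z_k}$ is a nonnegative $\mathbb P_2$-martingale, $\mathbb P_2(z_{T^*}\le-t)\le e^{-t}$ for $t\ge0$. Thus
$$K_2\mathbb E_2\tau\ge L^*\big(1-2\vartheta-2/A-e^{-L^*}\big)-1 .$$
The same argument, applied to $-z$, bounds $K_1\mathbb E_1\tau$. Average over the state, let $\vartheta\to0$, and then let $A\to\infty$. ∎

### Proof of Proposition 5

Put $L=L_\vartheta$ and $\nu=16e^{5M}\delta_2/(v\delta_1)$. For $|z|\le L+M$, define
$$u(z)=\bar u\,e^{\nu(z-L-M)},\qquad f(z)=\bar F(u(z)).$$
These pairs are implementable. The center uses them while $|z|<L$, and then shuts down. As before, the shutdown may be ignored when bounding $G^\lambda$.

Action 2 has probability at least $\frac12$ in both states. By Lemma 7(a), it gives $u'-u\ge\nu vfu$. Action 1 has probability at most $f$, and it gives $u-u'\le u$. By (10) and (11),
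$$
G^\lambda\le ufe^{-|z|}\Big[\delta_1e^{3M}+\delta_2e^{2M}-\tfrac18\delta_1\nu ve^{-2M}\Big]\le0 .
$$
Before shutdown, $f\ge\bar F(\bar ue^{-\nu(2L+M)})\ge\frac12F(\vartheta^C)$ for a suitable $C$. This includes the case $\bar u=0$, where $f=\frac12$. Lemma 8 completes the proof. ∎

### Proof of Theorem 6

Put $L=L_\vartheta$ and take $L$ large.

*Upper bound.* Use the constant cutoff $\xi=-2L$ until $|z|\ge L$, and then shut down. Action 1 lowers $z$ by at least $2L$, so it causes a shutdown. Action 2 raises $z$. In both cases $q'\ge q$.

Types $\lambda\ge\xi$ have $G^\lambda\le0$ by (9). Types $\lambda<\xi$ take action 1 in both the current and the next round, so $G^\lambda=\delta_1(q-\mathbb E^\lambda q')\le0$. The policy is therefore delay-proof.

With $f=\mathbb P_1(\lambda<-2L)$, Lemma 7(a) gives
$$\tau\le1+L/(vf)=\exp\big((2+o(1))L^2/s^2\big).$$

*Lower bound.* Inequality (14) did not use (A2). Letting $\lambda\to-\infty$ in it shows that $q_k$ is a $\mathbb P_1$-sub-martingale.

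By Jensen's inequality, in a round with finite cutoff,
$$\mathbb E_1[\lambda\mid\lambda<\xi]\le z'-z\le\mathbb E_2[\lambda\mid\lambda>\xi].$$
Hence $|z'-z|\le|\xi|+C_s$, for a constant $C_s$ depending only on $s$.

Call a round *central* if $|\xi|\le L/4$. In any other informative round, one action has probability at most
$$\psi=\exp\big(-(|\xi|-s^2/2)^2/(2s^2)\big)$$
in both states, and the other action moves $z$ by at most $2\psi$. So for large $L$, every non-central round has
$$\mathbb E_1|z'-z|\le\zeta:=e^{-L^2/(33s^2)} .$$

Suppose an admissible stopping time has $\mathbb E\tau\le\vartheta/\zeta$. Let $V$ be the sum of $|z'-z|$ over the non-central rounds before $\tau$. Then $\mathbb E_1V\le2\vartheta$. Also $\mathbb P_1(|z_\tau|<L)\le2\vartheta$, and $\mathbb P_1(z_\tau\ge L)\le e^{-L}\le2\vartheta$. The event
$$\mathcal E=\{V\le1,\ z_\tau\le-L\}$$
therefore has $\mathbb P_1(\mathcal E)\ge1-6\vartheta$.

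Let $T_1$ be the first central round before $\tau$. Let $T_2$ be the first central round before $\tau$ with $z\le-3L/4+C_s+1$. Set each equal to $\tau$ if there is no such round. Then $T_1\le T_2$.

On $\mathcal E$, central rounds occur, and the last one ends with $z'\le-L+1$. It therefore starts with $z\le-3L/4+C_s+1$, so $T_2<\tau$. Moreover $|z_{T_1}|\le1$. Thus, on $\mathcal E$,
$$q_{T_1}\ge\sigma(-1-L/4),\qquad q_{T_2}\le e^{C_s+1-L/2}.$$
Optional stopping now gives
$$
(1-6\vartheta)\,\sigma(-1-L/4)\le\mathbb E_1q_{T_1}\le\mathbb E_1q_{T_2}\le e^{C_s+1-L/2}+6\vartheta .
$$
This fails for large $L$. Hence $N_1(\vartheta,\vartheta)\ge\vartheta\,e^{L^2/(33s^2)}$. ∎

## References

[1] S. Bhatt and V. Krishnamurthy, "Controlled sequential information fusion with social sensors," *IEEE Trans. Automatic Control*, vol. 66, pp. 5893–5908, 2021. Numbering follows arXiv:1710.10546.

[2] A. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, 1992.

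[3] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, 1992.

[4] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, 2000.

[5] C. Avery and P. Zemsky, "Multidimensional uncertainty and herd behavior in financial markets," *American Economic Review*, 1998.

[6] S. Bose, G. Orosel, M. Ottaviani, and L. Vesterlund, "Monopoly pricing in the binary herding model," *Economic Theory*, 2008.

[7] W. Hann-Caruthers, V. Martynov, and O. Tamuz, "The speed of sequential asymptotic learning," *Journal of Economic Theory*, 2018; arXiv:1707.02689.

[8] D. Rosenberg and N. Vieille, "On the efficiency of social learning," *Econometrica*, 2019.

[9] F. Brandl, W. Huang, and A. Jain, "On the inefficiency of social learning," arXiv:2602.08812, 2026.

[10] C. Chamley and D. Gale, "Information revelation and strategic delay in a model of investment," *Econometrica*, 1994.

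[11] P. Murto and J. Välimäki, "Delay and information aggregation in stopping games with private information," *Journal of Economic Theory*, 2013.

[12] Y. Papanastasiou and N. Savva, "Dynamic pricing in the presence of social learning and strategic consumers," *Management Science*, 2017.

[13] M. Frick and Y. Ishii, "Innovation adoption by forward-looking social learners," *Theoretical Economics*, 2024.

[14] T. Laiho, P. Murto, and J. Salmi, "Gradual learning from incremental actions," *Theoretical Economics*, 2025.

[15] R. Coase, "Durability and monopoly," *Journal of Law and Economics*, 1972.

[16] P. Milgrom and N. Stokey, "Information, trade and common knowledge," *Journal of Economic Theory*, 1982.

[17] N. Kartik, F. X. Lee, and W. Suen, "Information validates the prior: A theorem on Bayesian updating and applications," *American Economic Review: Insights*, 2021.

[18] A. Wald, *Sequential Analysis*. Wiley, 1947.
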